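# The bias of ℓ₂-regularized maximum likelihood at the hubs of sparse β-models, and a penalty level that cancels its leading term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse networks often combine a few hubs with many nodes whose parameters cannot be estimated consistently. We study how these nodes affect the ℓ₂-regularized MLE at the hubs, and whether the choice of a bounded penalty $\lambda$ matters. We assume that the largest hub is far from saturation, and we put no lower bound on the smallest degree. Let $M$ be the expected total degree. We prove a finite-sample expansion in which a node of expected degree $\mu$ has bias $\kappa(\lambda)\mu/M$. The coefficient $\kappa(\lambda)$ is observable: it is essentially the excess of fitted over observed two-stars, per edge. Since $\kappa(0)=1$, the unpenalized MLE is asymptotically normal around the truth at a node of diverging degree exactly when $\mu=o(M^{2/3})$. If the expected degrees are heterogeneous and their average is bounded away from zero, then $\kappa$ has a bounded root, and choosing it cancels the leading bias. With boundedly many hubs and polylogarithmic degrees elsewhere, this extends normality to hubs of degree $M^{4/5-\epsilon}$. A two-hub example shows that no bounded penalty, even one chosen with knowledge of the truth, improves the exponent $4/5$.

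## 1 Introduction

In the β-model (Chatterjee et al., 2011), the edges $A_{ij}$, $1\le i<j\le n$, are independent, and

$$
p_{ij}:=\mathbb P(A_{ij}=1)=f(w_iw_j),\qquad w_i=e^{\beta_i^*},\qquad f(y)=\frac{y}{1+y}.
$$

The degrees $d_1,\dots,d_n$ are sufficient. Shao et al. (2021) estimate $\beta^*$ by

$$
\hat\beta_\lambda=\arg\min_\beta\Big\{\sum_{i<j}\log(1+e^{\beta_i+\beta_j})-\sum_i\beta_id_i+\frac\lambda2\|\beta-\bar\beta\mathbf 1\|_2^2\Big\},\tag{1}
$$

where $\bar\beta$ is the average of the entries of $\beta$. They regard a small penalty mainly as a way to make the estimator exist, and their central limit theorem is the same for every $\lambda=O(1)$.

That theorem needs every expected degree to be much larger than $\sqrt n$. Their data are very different. In their largest network, more than half of the nodes have degree one, and their ranking of research topics gives most weight to the hubs of a citation network. This suggests a question. *When most parameters cannot be estimated, can the hub entries of $\hat\beta_\lambda$ be trusted, and does the answer depend on $\lambda$?*

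### 1.1 Estimation in sparse β-models

Consistency and asymptotic normality of the MLE were proved for dense or nearly dense networks by Chatterjee et al. (2011) and Yan and Xu (2013). Vojnović and Wang (2026) give sharp existence conditions in terms of a uniform margin on the edge probabilities. Chen et al. (2021) and Stein et al. (2020) treat sparse networks by assuming that most parameters share one value, which removes the difficulty studied here.

The strongest nodewise result we know without such structure is due to Feng et al. (2026). Their cycle-ratio estimator, which also appears in Chang et al. (2024), is asymptotically normal at a node of diverging expected degree provided that $\max_jw_j\to0$. This condition confines all expected degrees to $o(\sqrt M)$, where $M$ is their sum. The estimator also needs the adjacency matrix.

The effect we find is an incidental parameter bias (Neyman and Scott, 1948), akin to the bias of joint maximum likelihood in the Rasch model (Andersen, 1973). For networks, such biases have been studied for common regression coefficients (Graham, 2017; Yan et al., 2026). Removing bias through a penalty goes back to Firth (1993).

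Two earlier ideas are close to our tuning rule. Louis (1984) and Ghosh (1992) calibrate shrinkage so that an ensemble of estimates has the correct spread. Marzi et al. (2026) observe that the fitted β-model overstates the number of two-stars, and they build a different model that reproduces this number. Neither line of work concerns the error in a hub parameter.

### 1.2 Our contributions

Our results assume that a saturation index $\eta$, defined in Section 3, is small. For positive penalties, $\eta\log n$ must be small. Within this class we do the following.

1. We expand the error of (1) at all nodes of large degree, uniformly in $\lambda$ over an interval, and identify its bias (Theorem 1).
2. We show that the unpenalized MLE loses its centered normal limit precisely at degree $M^{2/3}$. We also find the limit for fixed $\lambda>0$ when all expected degrees exceed $\log^2n$ in order (Theorem 2).
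3. For heterogeneous networks with nonvanishing average degree, we cancel the leading bias by matching two-stars (Theorem 3). The rule uses only the degrees.
4. We show that the resulting exponent $4/5$ cannot be improved by any bounded penalty (Theorem 4).

| | Shao et al. (2021) | Feng et al. (2026) | This paper, $\lambda=0$ | This paper, tuned $\lambda$ |
|---|---|---|---|---|
| Input | degrees | adjacency matrix | degrees | degrees |
| Smallest expected degree | $\gg\sqrt n$ | unrestricted | unrestricted | unrestricted |
| Hub degrees with a centered normal limit | $o(M^{2/3})$, forced by the row above | $o(M^{1/2})$ | $o(M^{2/3})$, sharp | $M^{4/5-\epsilon}$, sharp exponent |

*Table 1. Central limit theorems for a node parameter. The last two columns assume low saturation. The last is stated for boundedly many hubs, with heterogeneous and at most polylogarithmic degrees elsewhere.*

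### 1.3 Notation

Write $\mu_i=\mathbb Ed_i$, $\xi_i=d_i-\mu_i$, $M=\sum_i\mu_i$, $m=\sum_id_i$ and $\bar\mu=M/n$. Let $\zeta_i=\mu_i^{3/2}/M$. In asymptotic statements, $\beta^*$ and the node $i$ may depend on $n$. We write $a\lesssim b$ for $a=O(b)$. Proofs are in the appendices.

## 2 ℓ₂ regularization and fitted degrees

Put $v_j=e^{\hat\beta_{\lambda;j}}$, and define the *fitted degrees* $t_j=t_j(\lambda)=\sum_{k\ne j}f(v_jv_k)$. The score equations of (1) are

$$
t_j=d_j+r_j,\qquad r_j=-\lambda\Big(\hat\beta_{\lambda;j}-\frac1n\sum_k\hat\beta_{\lambda;k}\Big).\tag{2}
$$

For $\lambda=0$, we give isolated nodes the value $v_j=0$ and fit the remaining nodes, so that $t=d$ and $r=0$.

The following lemma describes the shrinkage. Existence is Lemma 1 of Shao et al. (2021), and the monotonicity goes back to Hillar and Wibisono (2013).

**Lemma 1.** *Let $n\ge3$ and $\lambda>0$, and suppose the graph is neither empty nor complete. Then $\hat\beta_\lambda$ exists and is unique, and:*

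*(i) $\sum_jt_j=m$ and $\max_jt_j\le\max_jd_j$;*

*(ii) if $v_j\ge v_k$, then $1\le t_j/t_k\le v_j/v_k$;*

*(iii) $\sum_j\Phi(t_j)\le\sum_j\Phi(d_j)$ for every differentiable convex $\Phi$ on $[0,\infty)$.*

So every $\lambda$ reproduces the number of edges. What changes with $\lambda$ is the number of two-stars, that is, paths of length two. Define

$$
\kappa(\lambda)=\frac1m\sum_{j=1}^n\big\{t_j(\lambda)^2-d_j(d_j-1)\big\}.\tag{3}
$$

The graph has $\frac12\sum_jd_j(d_j-1)$ two-stars. The fitted model expects $\frac12\sum_jt_j^2$ of them, less the term $\frac12\sum_{j\ne k}f(v_jv_k)^2$, which is $o(m)$ in our setting. Note that $\kappa(0)=1$.

## 3 Theory and statistical inference

### 3.1 A finite-sample expansion

**Definition 1.** Let $\mu_*=\max\{\sqrt M,\mu_1,\dots,\mu_n\}$ and $\phi(y)=\min\{1,\mu_*y/M\}$. The *saturation index* is

$$
\eta=\frac{\mu_*}M+\frac1M\sum_j\mu_j\phi(\mu_j).
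$$

Here $\phi(\mu_j)$ is roughly the probability that $j$ is adjacent to a hub of expected degree $\mu_*$. Thus $\eta$ is small when the largest hub holds a small share of the edges, and the endpoint of a typical edge is unlikely to be its neighbor. Bounded degrees, isolated nodes and hub-to-hub probabilities near one are all allowed. The conditions of Feng et al. (2026) imply $\eta\to0$.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there are $c,C>0$, depending only on $\epsilon$, with the following property. Let $\Lambda\ge0$ and $\ell=1+\Lambda\log n$, and suppose $\eta\ell\le c$. With probability at least $1-\epsilon$, simultaneously for all $\lambda\in[0,\Lambda]$, the estimator exists, $|\kappa(\lambda)|\le C\ell$, and every node $i$ with $|\xi_i|+\ell\le c\mu_i$ satisfies*

$$
\hat\beta_{\lambda;i}-\beta_i^*=\frac{d_i-\mu_i}{\mu_i}+\kappa(\lambda)\frac{\mu_i}M+\mathrm{Rem}_i,\tag{4}
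$$

*where*

$$
|\mathrm{Rem}_i|\le C\left[\eta\ell\Big\{\frac{|\xi_i|}{\mu_i}+(1+|\kappa(\lambda)|)\frac{\mu_i}M\Big\}+\frac{\xi_i^2}{\mu_i^2}+\frac\ell{\mu_i}+\frac1{\sqrt M}\right].
$$

**Interpreting the bias in Theorem 1.** Informally, a hub of weight $x$ has expected degree about $x\sum_jw_j-x^2\sum_jw_j^2$. The estimator evaluates these sums at $v$ in place of $w$. The first sum is protected, because the centered penalty preserves the number of edges. The second is inflated by noise and deflated by shrinkage, and its net error is about $\kappa(\lambda)$. The hub weight compensates by a factor $1+\kappa(\lambda)\mu_i/M$.

The noise in (4) decreases with the degree, while the bias increases. In particular, if $\eta$ is a sufficiently small constant and $\mu_i\asymp M\to\infty$, the unpenalized MLE is inconsistent at $i$.

### 3.2 Asymptotic normality for a fixed λ

Define the heterogeneity measure $J_n=M^{-1}\sum_j\mu_j(\beta_j^*-\bar\beta^*)$.

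**Theorem 2.** *Fix $\lambda\ge0$ and let $\ell=1+\lambda\log n$. Suppose $\eta\ell\to0$ and $\mu_i/\ell^2\to\infty$.*

*(i) If $\zeta_i\ell\to0$, then $\sqrt{\mu_i}(\hat\beta_{\lambda;i}-\beta_i^*)\xrightarrow{d}N(0,1)$.*

*(ii) If $\lambda=0$, put $\kappa_\infty=1$. If $\lambda>0$, suppose also that $\min_j\mu_j\gg\log^2n$ and $J_n\to J<\infty$, and put $\kappa_\infty=1-2\lambda J$. Then*

$$
\begin{aligned}
\sqrt{\mu_i}\,(\hat\beta_{\lambda;i}-\beta_i^*)&\xrightarrow{d}N(\kappa_\infty\zeta,1)&&\text{if }\zeta_i\to\zeta<\infty,\\
(M/\mu_i)(\hat\beta_{\lambda;i}-\beta_i^*)&\xrightarrow{p}\kappa_\infty&&\text{if }\zeta_i\to\infty.
\end{aligned}
$$

For $\lambda=0$, the only assumptions are $\eta\to0$ and $\mu_i\to\infty$. The Wald interval $\hat\beta_{0;i}\pm z_{\alpha/2}/\sqrt{d_i}$ then has its nominal limiting coverage if and only if $\mu_i=o(M^{2/3})$. When $\mu_i\gg M^{2/3}$, its coverage tends to zero.

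**Interpreting Theorem 2 in a two-level model.** Shao et al. (2021) illustrate their theory with $\beta_j^*=(\alpha\mathbf 1_{j\in\mathcal S}-\gamma/2)\log n$. Take $0<\alpha<\gamma<1$ and $1\le|\mathcal S|\ll n^{1-\alpha}/\log n$. The condition in their central limit theorem becomes $\gamma+2\alpha<1/2$.

In this model $\eta\log n\to0$, $J_n\to0$, and $\zeta_i\sim n^{(3\alpha-1-\gamma)/2}$ for $i\in\mathcal S$. Hence, for every fixed $\lambda$, the standard normal limit holds at these nodes **if and only if** $3\alpha<1+\gamma$. The region of failure is nonempty exactly when $\gamma>1/2$. So their density requirement of $n^{-1/2}$ is a real boundary for a theorem that covers all nodes and all $\lambda=O(1)$.

## 4 A two-star criterion for selecting λ

### 4.1 Cancelling the leading bias

Theorem 1 suggests the choice

$$
\hat\lambda=\min\Big\{\lambda>0:\ \sum_jt_j(\lambda)^2=\sum_jd_j(d_j-1)\Big\},\tag{5}
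$$

with $\hat\lambda=0$ if there is no solution. This is a one-dimensional root search. By (2), each evaluation needs only one run of the degree-indexed algorithm of Shao et al. (2021).

**Theorem 3.** *Suppose $\eta\log n\to0$ and, for a fixed $\delta\in(0,1]$,*

$$
\bar\mu\ge\delta,\qquad\sum_j|\mu_j-\bar\mu|\ge\delta M.\tag{6}
$$

*There is a constant $\Lambda=\Lambda(\delta)$ such that $\mathbb P(0<\hat\lambda\le\Lambda)\to1$. If $\mu_i\gg\log^2n$ and $\zeta_i\,\eta\log n\to0$, then*

$$
\sqrt{d_i}\,(\hat\beta_{\hat\lambda;i}-\beta_i^*)\xrightarrow{d}N(0,1).
$$

*If $\min_j\mu_j\gg\log^2n$, then also $2\hat\lambda J_n\xrightarrow{p}1$.*

**Interpreting Theorem 3.** The requirement $\zeta_i\to0$ is relaxed by the factor $\eta\log n$, and the asymptotic variance is unchanged. Some heterogeneity is needed, since in the two-level model above no fixed penalty removes the bias. Two examples show the size of the gain.

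- *A few hubs.* Suppose (6) holds and all but boundedly many expected degrees are at most polylogarithmic. Then $\eta\le\mu_*M^{-1+o(1)}$. Theorem 3 applies to the hubs whenever $\max_j\mu_j\le M^{4/5-\epsilon}$.
- *Power laws.* Suppose $\mu_j\asymp(n/j)^{1/(\tau-1)}$ with $2<\tau<3$, so the average degree is bounded. Then (6) holds and $\eta\asymp n^{-(\tau-2)^2/(\tau-1)}$. At the largest hub, the unpenalized MLE has a standard normal limit if and only if $\tau>5/2$. The tuned estimator has one for all $\tau>(3+\sqrt3)/2\approx2.37$.

### 4.2 A lower bound for bounded penalties

Let $n$ be even and $\nu\in(1/2,1)$. Set $w_1=n^{\nu-1/2}$ and $w_2=2w_1$. Give half of the other nodes the weight $w_0=n^{-1/2}\log^2n$, and the other half the weight $2w_0$. The two hubs then have expected degrees $M^{\nu+o(1)}$.

**Theorem 4.** *In this model, the following hold.*

*(i) If $\nu<4/5$, then $\sqrt{\mu_i}(\hat\beta_{\hat\lambda;i}-\beta_i^*)\xrightarrow{d}N(0,1)$ for $i=1,2$.*

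*(ii) If $\nu>4/5$, then for every fixed $\Lambda$,*

$$
\inf_{0\le\lambda\le\Lambda}\ \max_{i=1,2}\ \sqrt{\mu_i}\,|\hat\beta_{\lambda;i}-\beta_i^*|\xrightarrow{p}\infty.
$$

The infimum is taken after seeing both the data and the truth, so part (ii) covers every tuning rule with bounded values. By Theorem 2, the unpenalized MLE already fails in this model when $\nu>2/3$.

## 5 Discussion

A penalty of constant size can decide whether inference at a hub is valid. Rule (5) is designed for this purpose, and we make no claim that it is optimal for low-degree nodes. We also do not claim that $\kappa$ has only one root, although Theorem 1 applies at every root in $[0,\Lambda]$.

Our results do not cover dense networks or saturated hubs, and we have not examined their numerical accuracy at moderate $n$. Theorem 4 concerns the family (1) with bounded penalties, and is not a lower bound for all estimators. Its proof shows that one tuning parameter need not be able to match both the second and the third moments of the weights. A penalty with more parameters may therefore reach larger hubs.

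## Appendix A: Preliminaries

**Proof of Lemma 1.** The negative log-likelihood is nonnegative, and it is strictly convex for $n\ge3$. The penalty controls $\beta-\bar\beta\mathbf1$. If that vector stays bounded and $|\bar\beta|\to\infty$, the likelihood tends to zero, because the graph has both an edge and a non-edge. This gives existence and uniqueness.

For $v_j\ge v_k$, we have $t_j-t_k=\sum_{l\ne j,k}\{f(v_jv_l)-f(v_kv_l)\}\ge0$ and

$$
\frac{t_j}{v_j}-\frac{t_k}{v_k}=\sum_{l\ne j,k}\Big(\frac{v_l}{1+v_jv_l}-\frac{v_l}{1+v_kv_l}\Big)+\frac{v_k-v_j}{1+v_jv_k}\le0.
$$

This is (ii). Part (i) follows because $\sum_jr_j=0$ and $r_j\le0$ at the node with the largest $v_j$. Finally, $\sum_j\{\Phi(d_j)-\Phi(t_j)\}\ge\sum_j\Phi'(t_j)(-r_j)\ge0$ by Chebyshev's sum inequality, since both factors increase with $v_j$. ∎

From now on, implicit constants may depend on $\epsilon$, and $\eta\ell\le c$ with $c$ sufficiently small. Let $s=\sqrt M$, so that $\eta\ge1/s$. Split the nodes into $\mathcal H=\{j:\mu_j>s\}$ and its complement $\mathcal B$. Since $\phi(y)\ge\min\{1,y/s\}$,

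$$
\sum_{\mathcal H}\mu_j\le\eta M,\qquad|\mathcal H|\le\eta s,\qquad\sum_{\mathcal B}\mu_j^2\le\eta s^3.\tag{7}
$$

The function $\phi$ is nondecreasing and subadditive, and it satisfies

$$
y\phi(y')\le y\phi(y)+y'\phi(y').\tag{8}
$$

The next lemma is a square-root approximation of the kind proved by Perry and Wolfe (2012). Here the degrees may exceed $s$.

**Lemma 2.** *Let $t\in[0,\infty)^n$ satisfy $t_+:=\sum_jt_j=(1+O(\eta))M$, $\max_jt_j\lesssim\mu_*$ and $\sum_jt_j\phi(t_j)\lesssim\eta M$. Then the equations $\sum_{k\ne j}f(u_ju_k)=t_j$ have a unique nonnegative solution, and $u_j=(1+O(\eta))t_j/s$.*

*Proof.* For $y\in[-1,1]^n$, put $u_j=t_je^{y_j}/\sqrt{t_+}$ and $Z(y)=\sum_kt_ke^{y_k}/t_+$. As $f(x)=x-xf(x)$,

$$
\sum_{k\ne j}f(u_ju_k)=t_je^{y_j-\psi_j(y)}Z(y),\qquad e^{-\psi_j(y)}:=1-\frac{u_j+\sum_{k\ne j}u_kf(u_ju_k)}{\sum_ku_k}.
$$

Since $f(u_ju_k)\lesssim\phi(t_k)$, we have $0\le\psi_j\lesssim\eta$. The continuous map $y\mapsto\psi(y)-\frac12\log Z(\psi(y))\mathbf1$ therefore sends the cube into itself, with all entries $O(\eta)$. At a Brouwer fixed point, $Z(y)=Z(\psi(y))^{1/2}$. Hence $y_j-\psi_j+\log Z(y)=0$, and $u$ is a solution.

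Every solution has the same support as $t$, and this support has at least $t_+/\max_jt_j\ge3$ elements. On it, $\log u$ is a stationary point of the strictly convex function $\sum_{j<k}\log(1+e^{b_j+b_k})-\sum_jt_jb_j$. This proves uniqueness. ∎

Taking $t=\mu$ gives $w_j=(1+O(\eta))\mu_j/s$. Define

$$
G(x)=\sum_kf(xw_k)-f(x^2),
$$

so that $G(w_j)=\mu_j$. For $0\le x\lesssim\mu_*/s$ we have $f(xw_k)\lesssim\phi(\mu_k)$. Using $1-(1+y)^{-2}\le2f(y)$ and $\eta s\ge1$, we obtain

$$
\sum_kw_kf(xw_k)\lesssim\eta s,\qquad G'(x)=(1+O(\eta))s,\qquad\operatorname{Var}(d_j)=(1+O(\eta))\mu_j.\tag{9}
$$

**Lemma 3.** *Order the nodes by increasing $w_j$. With probability at least $1-\epsilon$:*

*(a) $|m-M|+|\sum_{\mathcal H}\xi_j|\lesssim s$ and $\max_k|\sum_{j\le k}\xi_j/G'(w_j)|\lesssim1$;*

*(b) $\sum_{\mathcal B}\xi_j^2=(1+O(\eta))M$ and $\sum_{\mathcal H}\xi_j^2/\mu_j^2\lesssim\eta$;*

*(c) $\sum_jd_j\phi(d_j)+\sum_j\xi_j^2\{\phi(\mu_j)+\phi(d_j)\}\lesssim\eta M$.*

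*Proof.* Put $Y_{jk}=A_{jk}-p_{jk}$. The first claim in (a) follows from Chebyshev's inequality. For the second, write $\xi_j=\sum_{k<j}Y_{jk}+\sum_{k>j}Y_{jk}$. Each of these two families is independent across $j$, and $\sum_j\mu_j/G'(w_j)^2\lesssim1$. Kolmogorov's maximal inequality applies to each.

For (b), expand

$$
\sum_{\mathcal B}\xi_j^2=\sum_{j\in\mathcal B}\sum_kY_{jk}^2+2\sum_{j\in\mathcal B}\sum_{k<l}Y_{jk}Y_{jl}.
$$

The mean is $(1+O(\eta))M$ by (7) and (9). The first sum has variance $O(M)$. The terms of the second sum are orthogonal, so its variance is $O(\sum_{\mathcal B}\mu_j^2)=O(\eta s^3)$. Both standard deviations are $O(\eta M)$. Also $\mathbb E\sum_{\mathcal H}\xi_j^2/\mu_j^2\le|\mathcal H|/s\le\eta$.

For (c), both $\mathbb Ed_j^2$ and $\mathbb E|\xi_j|^3$ are $O(\mu_j+\mu_j^2)$. Thus both $\mathbb E\,d_j\phi(d_j)$ and $\mathbb E\,\xi_j^2\phi(|\xi_j|)$ are

$$
\lesssim\min\{\mu_j,\ \mu_*(\mu_j+\mu_j^2)/M\}\le\mu_j\phi(\mu_j)+\mu_j\mu_*/M.
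$$

Now use $\phi(d_j)\le\phi(\mu_j)+\phi(|\xi_j|)$ and Markov's inequality. ∎

Call this event $\mathcal E$. By (b), on $\mathcal E$ we have $d_j\lesssim s$ on $\mathcal B$ and $|\xi_j|\le\mu_j/4$ on $\mathcal H$.

**Lemma 4.** *On $\mathcal E$, the estimator exists for every $\lambda\ge0$, its fitted degrees satisfy the hypotheses of Lemma 2, and $v_j=(1+O(\eta))t_j/s$. Moreover, $\|r\|_\infty\lesssim\ell$ for $\lambda\le\Lambda$, and $\kappa$ is continuous on $[0,\infty)$.*

*Proof.* The vector $d$ satisfies the hypotheses of Lemma 2, which settles $\lambda=0$. The graph is not empty, by (a). It is not complete, by (c), because $s\le n$ gives $\phi(n-1)\ge1/2$.

For $\lambda>0$, apply Lemma 1 to the convex function $\Phi(y)=yf(\mu_*y/M)$, which lies between $y\phi(y)/2$ and $y\phi(y)$. This shows that $t$ satisfies the hypotheses of Lemma 2 as well.

Let $\varrho$ be the range of the entries of $\hat\beta_\lambda$. At the node with the smallest entry, $t_j\ge r_j\ge\lambda\varrho/n$. Lemma 2 gives $e^\varrho\le2\max t/\min t$, so $\varrho e^\varrho\le2n^2/\lambda$. Therefore

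$$
\|r\|_\infty\le\lambda\varrho\le\lambda\max\{1,\log(2n^2/\lambda)\}\lesssim1+\lambda\log n.
$$

The middle bound also gives continuity of $\kappa$ at zero. Continuity on $(0,\infty)$ follows from the implicit function theorem. ∎

## Appendix B: Proof of Theorem 1

We work on $\mathcal E$ and fix $\lambda\in[0,\Lambda]$. The argument is deterministic, and its constants do not depend on $\lambda$. Put

$$
a_j=v_j-w_j,\qquad z_j=t_j-\mu_j=\xi_j+r_j,\qquad\omega_j=\phi(\mu_j)+\phi(t_j).
$$

Choose $X\asymp\mu_*/s$ larger than all $v_j$ and $w_j$. Then $X\lesssim\eta s$. Below, $x$ ranges over $[0,X]$, so $f(xv_j)+f(xw_j)\lesssim\omega_j$.

Since $\ell\le cs$, we have $v_j\asymp w_j\gtrsim1$ on $\mathcal H$, and $v_j+w_j\lesssim\omega_j\le2$ on $\mathcal B$. By (7), (8) and Lemma 4,

$$
\sum_j(\mu_j+d_j+t_j)\omega_j\lesssim\eta M,\qquad\sum_{\mathcal H}(v_j+w_j)+\sum_{\mathcal B}(v_j+w_j)^2\lesssim\eta s,\qquad\sum_{\mathcal B}(v_j+w_j)\asymp s.\tag{10}
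$$

For a set $I$ of nodes, define

$$
\Delta_I(x)=\sum_{j\in I}\{f(xv_j)-f(xw_j)\}.
$$

Let $\Delta=\Delta_{\mathcal B}+\Delta_{\mathcal H}$ and $D_j=\Delta(v_j)$. The crude bound $|\Delta(x)|\lesssim xs$ gives $|D_j|\lesssim t_j$. Our goal is to show that $\Delta(x)$ is close to $-\kappa x^2$. We first bound it in terms of

$$
R_{\mathcal B}=\frac1M\sum_{\mathcal B}(t_j+\mu_j)|D_j|,\qquad R_{\mathcal H}=\sum_{\mathcal H}\frac{|D_j|}{\mu_j},
$$

and then show that these two quantities are small.

**Step 1: the equation at one node.** We use the identity

$$
f(xv_j)-f(xw_j)=\frac{xa_j}{(1+xw_j)^2}-\frac{x^2a_j^2}{(1+xw_j)^2(1+xv_j)}.\tag{11}
$$

Since $t_j=G(v_j)+D_j$, we have $G(v_j)-G(w_j)=z_j-D_j$. Consequently,

$$
a_j=(1+O(\eta))\frac{z_j-D_j}s,\qquad a_j=\frac{z_j-D_j}{G'(w_j)}+O\Big(\frac{\eta a_j^2}{w_j}\Big).\tag{12}
$$

The first relation follows from (9) and the mean value theorem. For the second, sum (11) over $x=w_1,\dots,w_n$. The quadratic terms total at most $(a_j^2/w_j)\sum_kw_kf(w_jw_k)\lesssim\eta sa_j^2/w_j$. The term $f(x^2)$ in $G$ has bounded second derivative, so it contributes $O(a_j^2)$. This is absorbed because $w_j\lesssim\eta s$.

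We also use Abel summation. By Lemma 3(a), if the coefficients $c_j\in[0,1]$ are monotone in $w_j$, then

$$
\Big|\sum_{j\in I}c_j\xi_j/G'(w_j)\Big|\lesssim1\qquad\text{for }I=\mathcal B\text{ or }I=\mathcal H.\tag{13}
$$

**Step 2: the sum over $\mathcal H$.** Insert (12) into (11). Use (13) and the bounds $x/(1+xw)^2\le1/w$ and $x^2/(1+xw)^2\le1/w^2$ to get

$$
|\Delta_{\mathcal H}(x)|\lesssim x+\sum_{\mathcal H}\Big(\frac{\ell+|D_j|}{\mu_j}+\frac{a_j^2}{w_j^2}\Big).
$$

On $\mathcal H$ we have $\ell+|D_j|\lesssim\mu_j$, so $a_j^2/w_j^2\lesssim\xi_j^2/\mu_j^2+(\ell+|D_j|)/\mu_j$. Also $\sum_{\mathcal H}1/\mu_j\le\eta$. By Lemma 3(b),

$$
|\Delta_{\mathcal H}(x)|\lesssim x+\eta\ell+R_{\mathcal H}.\tag{14}
$$

**Step 3: the sum over $\mathcal B$.** Let $\sigma=\sum_{\mathcal B}a_j$ and $q(y)=1-(1+y)^{-2}$. By (11), $\Delta_{\mathcal B}(x)=\sigma x-\Gamma(x)$, where

$$
\Gamma(x)=x\sum_{\mathcal B}q(xw_j)a_j+x^2\sum_{\mathcal B}a_j^2\{1+O(\omega_j)\}.\tag{15}
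$$

We start with the second sum. Since $|z_j|+|D_j|\lesssim t_j+\mu_j$, (12) gives

$$
a_j^2=(1+O(\eta))z_j^2/M+O\{(t_j+\mu_j)|D_j|/M\}.
$$

We have $r_j^2\lesssim\ell(d_j+t_j)$ and $\phi(t_j)\le\phi(d_j)+O(\eta\ell)$. Lemma 3 and (10) then give $\sum_{\mathcal B}z_j^2\lesssim\ell M$ and $\sum_{\mathcal B}z_j^2\omega_j\lesssim\eta\ell M$. Hence

$$
\sum_{\mathcal B}a_j^2\{1+O(\omega_j)\}=\frac1M\sum_{\mathcal B}z_j^2+O(\eta\ell+R_{\mathcal B}),\qquad\sum_{\mathcal B}a_j^2\lesssim\ell+R_{\mathcal B}.
$$

For the first sum in (15), note that $q$ is increasing, $0\le q(y)\le\min\{1,2y\}$, and $q(y)=2y\{1+O(f(y))\}$. Substitute the second relation in (12). This produces four terms.

- The term in $\xi_j$ is $O(1)$, by (13).
- The term in $r_j$ is $(2x/M)\sum_{\mathcal B}\mu_jr_j+O(x\eta\ell)$, by (9) and (10).
- The term in $D_j$ is $O(xR_{\mathcal B})$.
- The remainder is $O(x\eta\sum_{\mathcal B}a_j^2)=O\{x\eta(\ell+R_{\mathcal B})\}$.

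The main terms combine through the identity $z_j^2+2\mu_jr_j=\xi_j^2+t_j^2-d_j^2$. By (3), $\kappa=1+m^{-1}\sum_j(t_j^2-d_j^2)$. Since $|t_j^2-d_j^2|\lesssim\ell(t_j+d_j)$, we have $|\kappa|\lesssim\ell$, and the nodes of $\mathcal H$ contribute $O(\eta\ell)$ to $\kappa$. Using Lemma 3(a) and (b), we conclude that

$$
\Gamma(x)=\kappa x^2+O\{x+(\eta\ell+R_{\mathcal B})x^2\}.\tag{16}
$$

**Step 4: the linear coefficient $\sigma$.** Edges between $\mathcal B$ and $\mathcal H$ cancel in $\sum_{\mathcal B}t_j-\sum_{\mathcal H}t_j$, and also in the corresponding difference for $\mu$. Moreover, for any $I$,

$$
\sum_{j,k\in I}\{f(v_jv_k)-f(w_jw_k)\}=\sum_{j\in I}\{\Delta_I(v_j)+\Delta_I(w_j)\}.
$$

The diagonal terms $j=k$ total $O(\eta s)$, by (7) and (10). Therefore

$$
\begin{aligned}
\sigma\sum_{\mathcal B}(v_j+w_j)={}&\sum_{\mathcal B}z_j-\sum_{\mathcal H}z_j+\sum_{\mathcal B}\{\Gamma(v_j)+\Gamma(w_j)\}\\
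&+\sum_{\mathcal H}\{\Delta_{\mathcal H}(v_j)+\Delta_{\mathcal H}(w_j)\}+O(\eta s).
\end{aligned}
$$

Because $\sum_jr_j=0$, the first difference on the right equals $m-M-2\sum_{\mathcal H}(\xi_j+r_j)$, which is $O(s)$. Applying (10), (14) and (16) to the other terms gives

$$
|\sigma|\lesssim1+\eta(R_{\mathcal B}+R_{\mathcal H}).\tag{17}
$$

**Step 5: closing the bounds.** By (14), (16) and (17),

$$
|\Delta(x)|\lesssim\{1+\eta(R_{\mathcal B}+R_{\mathcal H})\}x+(\ell+R_{\mathcal B})x^2+\eta\ell+R_{\mathcal H}.
$$

Set $x=v_j$ and substitute into the definitions of $R_{\mathcal B}$ and $R_{\mathcal H}$. By (7) and (10),

$$
R_{\mathcal B}\lesssim\eta(\ell+R_{\mathcal B})+R_{\mathcal H},\qquad R_{\mathcal H}\lesssim\eta(\ell+R_{\mathcal B}+R_{\mathcal H}).
$$

Both quantities are finite and $\eta$ is small, so $R_{\mathcal B}+R_{\mathcal H}\lesssim\eta\ell$. We have proved that

$$
|\sigma|\lesssim1,\qquad|\Delta_{\mathcal H}(x)|\lesssim x+\eta\ell,\qquad\Delta(x)=-\kappa x^2+O\{x+\eta\ell(1+x^2)\}.\tag{18}
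$$

Now let $y_i=(|\xi_i|+\ell)/\mu_i\le c$. Lemma 4 gives $v_i=\{1+O(\eta+y_i)\}\mu_i/s$. Inserting (18) into the first relation of (12), and using $|\kappa|\mu_i/M\lesssim\eta\ell$, we get

$$
\frac{a_i}{w_i}=\frac{\xi_i}{\mu_i}+\kappa\frac{\mu_i}M+O\Big[\eta\ell\frac{|\xi_i|}{\mu_i}+\eta(\ell+|\kappa|)\frac{\mu_i}M+\frac\ell{\mu_i}+\frac1s\Big].
$$

Here $|a_i/w_i|\le1/2$, so $\hat\beta_{\lambda;i}-\beta_i^*=a_i/w_i+O(a_i^2/w_i^2)$. Since $(\kappa\mu_i/M)^2\lesssim\eta\ell|\kappa|\mu_i/M$, this proves (4). ∎

## Appendix C: Proofs of Theorems 2 and 3

Suppose $\eta\ell\to0$ and $\mu_i/\ell^2\to\infty$. Theorem 1 gives, uniformly in $\lambda\in[0,\Lambda]$,

$$
\sqrt{\mu_i}(\hat\beta_{\lambda;i}-\beta_i^*)=\frac{\xi_i}{\sqrt{\mu_i}}+\kappa(\lambda)\zeta_i+O_p\{\eta\ell(1+|\kappa(\lambda)|)\zeta_i\}+o_p(1).\tag{19}
$$

By (9) and Lindeberg's theorem, $\xi_i/\sqrt{\mu_i}\xrightarrow{d}N(0,1)$.

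**Proof of Theorem 2.** Part (i), and part (ii) for $\lambda=0$, follow from (19). Now suppose $\min_j\mu_j\gg\log^2n$ and $\eta\log n\to0$, and fix $\Lambda$.

Bernstein's inequality and Lemma 4 give $\max_j|t_j/\mu_j-1|=o_p(1)$. Hence $\|\hat\beta_\lambda-\beta^*\|_\infty=o_p(1)$ and $\sum_jr_j^2=o_p(M)$, uniformly for $\lambda\le\Lambda$. Also $|\beta_j^*-\bar\beta^*|\lesssim\log n$, so $\sum_j\xi_j(\beta_j^*-\bar\beta^*)=O_p(s\log n)=o_p(M)$. Since $m/M=1+O_p(1/s)$,

$$
\kappa(\lambda)=1+\frac1m\sum_j(2d_jr_j+r_j^2)=1-2\lambda J_n+o_p(1)\tag{20}
$$

uniformly for $\lambda\le\Lambda$. Substituting in (19) finishes the proof. ∎

**Proof of Theorem 3.** It suffices to find a constant $\Lambda$ with $\mathbb P\{\kappa(\Lambda)>0\}\to0$. Indeed, $\kappa(0)=1$ and continuity then give $0<\hat\lambda\le\Lambda$ and $\kappa(\hat\lambda)=0$. The remaining claims follow from (19), (20) and $d_i/\mu_i\xrightarrow{p}1$.

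*A consequence of $\kappa(\Lambda)>0$.* Work at $\lambda=\Lambda$, and let $\bar d=m/n$. Lemma 1(ii), Jensen's inequality and Pinsker's inequality give, in turn,

$$
-\frac1\Lambda\sum_jt_jr_j\ge\frac1{2n}\sum_{j,k}(t_j-t_k)\log\frac{t_j}{t_k}\ge\sum_jt_j\log\frac{t_j}{\bar d}\ge\frac{\|t-\bar d\mathbf1\|_1^2}{2m}.
$$

If $\kappa(\Lambda)>0$, then $m>\sum_j(d_j^2-t_j^2)=\|r\|_2^2-2\sum_jt_jr_j$. Hence $\|r\|_2^2<m$ and $\|t-\bar d\mathbf1\|_1\le m/\sqrt\Lambda$.

Let $h(y)=y^2$ for $|y|\le T$ and $h(y)=2T|y|-T^2$ otherwise. This function is convex and $2T$-Lipschitz, and

$$
\max\{|y|\min(|y|,T),\ y^2-y^4/T^2\}\le h(y)\le y^2.
$$

Put $W=\sum_jh(d_j-\bar\mu)$. On the event $\kappa(\Lambda)>0$,

$$
W\le\|r\|_2^2+2T\|t-\bar\mu\mathbf1\|_1\le\{1+2T/\sqrt\Lambda+o_p(1)\}M.\tag{21}
$$

*A lower bound on $W$.* Take $T\ge4/\delta$. By (6) and Jensen's inequality, $\sum_jh(\mu_j-\bar\mu)\ge nh(\delta\bar\mu)$. If $\bar\mu\ge2/\delta^2$, a second use of Jensen's inequality gives $\mathbb EW\ge nh(\delta\bar\mu)\ge2M$.

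Otherwise, we claim that for all $j$,

$$
\mathbb Eh(d_j-\bar\mu)\ge(1-O(\eta))\mu_j+\tfrac12h(\mu_j-\bar\mu)-C_\delta/T^2.
$$

For $\mu_j>8+4/\delta^2$, this follows from Jensen's inequality and $h(\mu_j-\bar\mu)\ge2\mu_j$. For the other nodes, it follows from $h(y)\ge y^2-y^4/T^2$, from (9), and from the bound $\mathbb E(d_j-\bar\mu)^4\le C_\delta$.

Choose $T$ so that $C_\delta/T^2\le\delta^4/4$. Since $h(\delta\bar\mu)\ge\delta^4$ and $n\ge\delta^2M/2$, we obtain

$$
\mathbb EW\ge\{1+\delta^6/8-O(\eta)\}M.
$$

This bound therefore holds in both cases. Changing one edge changes $W$ by at most $4T$, so the Efron–Stein inequality gives $\operatorname{Var}(W)\le8T^2M$. Thus $W\ge(1+\delta^6/9)M$ with probability tending to one. This contradicts (21) once $2T/\sqrt\Lambda\le\delta^6/10$. ∎

## Appendix D: Proof of Theorem 4

In this model, $\mathcal H=\{1,2\}$ for large $n$, and

$$
\bar\mu\asymp\log^4n,\qquad\mu_1\asymp\mu_2\asymp n^\nu\log^2n,\qquad\eta\asymp w_1\bar\mu/s\asymp n^{\nu-1}\log^2n.
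$$

The two classes in $\mathcal B$ have expected degrees $(2/3+o(1))\bar\mu$ and $(4/3+o(1))\bar\mu$. Thus (6) holds, and $\zeta_1\eta=n^{5\nu/2-2+o(1)}$. Part (i) follows from Theorem 3.

For (ii), we work on $\mathcal E$, with $\epsilon$ arbitrary. All estimates are uniform in $\lambda\le\Lambda$. Put $B_k=\sum_{\mathcal B}(v_j^k-w_j^k)$ for $k=2,3$. By Lemma 4 and $\eta\bar\mu\to0$,

$$
s^kB_k=\sum_{\mathcal B}(t_j^k-\mu_j^k)+o(n\bar\mu^{k-1}).
$$

Bernstein's inequality gives $\max_{\mathcal B}|\xi_j|=O_p(\bar\mu^{5/8})$. As in the proof of Theorem 2, $\|\hat\beta_\lambda-\beta^*\|_\infty=o_p(1)$. So, uniformly on $\mathcal B$, we have $r_j=\lambda b_j+o_p(1)$, where $b_j=\frac12\log2$ on the lighter class and $b_j=-\frac12\log2$ on the heavier class.

Within each class, $\sum\xi_j=o_p(n)$, and $\sum\xi_j^2=(1+o_p(1))\sum\mu_j$ by the variance calculation in Lemma 3. Also $\max_{\mathcal B}|z_j|^3=o_p(\bar\mu^2)$. Expanding $(\mu_j+z_j)^k$ now gives

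$$
s^kB_k=\sum_{\mathcal B}\mu_j^{k-1}\Big\{\binom k2+k\lambda b_j\Big\}+o_p(n\bar\mu^{k-1}).
$$

Evaluating the sums,

$$
B_2=1-\frac{\lambda\log2}3+o_p(1),\qquad B_3=\frac{\bar\mu}s\Big\{\frac{10}3-\lambda\log2+o_p(1)\Big\}.
$$

These two expressions cannot both be close to zero. If $|\lambda\log2-3|\ge1/6$, then $|B_2|\gtrsim1$, while $v_iB_3=O(\eta)$ for $i=1,2$. Otherwise $B_3\gtrsim\bar\mu/s$, and $v_2-v_1\asymp w_1$. In either case, with probability tending to one,

$$
\max_{i=1,2}|B_2-v_iB_3|\gtrsim\eta.\tag{22}
$$

Since $f(y)=y-y^2+y^3+O(y^4)$, for $x\asymp w_1$ we have

$$
\Gamma(x)=x^2B_2-x^3B_3+O_p(x^4nw_0^4),\qquad x^4nw_0^4\asymp x^2\eta^2\bar\mu=o(x^2\eta).
$$

By (18), $\Delta(x)=-\Gamma(x)+O(x)$. For $i=1,2$, we also have $|z_i|+v_i=O_p(\sqrt{\mu_i})$. So (12) becomes

$$
(1+O(\eta))\,sa_i=v_i^2(B_2-v_iB_3)+O_p(\sqrt{\mu_i})+o_p(w_1^2\eta).
$$

When $\nu>4/5$, we have $w_1^2\eta/\sqrt{\mu_1}\asymp\zeta_1\eta\to\infty$. Together with (22), this gives $\max_{i=1,2}\sqrt{\mu_i}\,|a_i|/w_i\gtrsim\zeta_1\eta$. Finally, $v_i/w_i\to1$, so $\hat\beta_{\lambda;i}-\beta_i^*=(1+o_p(1))a_i/w_i$. This proves (ii). ∎
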